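# Exact linear relaxations of cost-based abduction

Claude

*Autonomous unpublished manuscript*

*Research Note*

**Abstract**

Santos and Santos showed that linear programming solves a cost-based abduction problem when its binary AND/OR graph has no odd-cycle. We ask for which graphs it solves every query, where a query chooses costs, evidence, and penalties for leaving further observations unexplained. For binary graphs, this happens precisely when no odd-cycle is *live*. If every node may carry a cost, a cycle is live when some explanation makes it true while making its side parents false. For graphs of any fan-in, solving every query is equivalent to having integral dual optima for all integral queries. Some of these graphs have no equivalent totally unimodular graph of any size. When only hypotheses may carry positive costs, recognizing the binary ones is coNP-complete.

## 1. Introduction

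Cost-based abduction [2] seeks a cheapest proof of the evidence in a weighted AND/OR directed acyclic graph, or WAODAG. The problem is NP-hard, yet its linear relaxation often has an integral optimum [13]. Santos and Santos [14] gave a structural reason: if the graph is binary and has no odd-cycle, then its constraint matrix is totally unimodular. Total unimodularity, however, guarantees integrality for every integral right-hand side, which is more than abduction needs. So which odd-cycles can actually make the relaxation fail?

The most general structural guarantee we know for this relaxation is that its matrix be *balanced*. Balanced clause systems are integral and totally dual integral [1,3,7], but on binary graphs this condition coincides with total unimodularity. For arbitrary clause systems, integrality has been reduced to that of set covering problems [9,11,12]. No complete list of obstructions is known there, recognition is coNP-complete [5], and integrality does not imply dual integrality [16]. The closest characterization for circuits is that of Hojny, Pfetsch and Walter [10], who credit related work in [4]. It treats AND-nodes constrained in both directions, where integrality and dual integrality both mean that the graph is a forest.

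We answer the question for a class containing all binary graphs, when queries may include uncertain observations (Theorem 2.10). Berge's theorem on balanced matrices is the case of depth one. For any fan-in, we show that exactness already forces dual integrality (Theorem 2.11). We then show that the new class cannot be reached by rewriting a graph into totally unimodular form (Theorem 2.13). Finally, we determine the complexity of recognition when only hypotheses may have positive costs (Theorem 2.14).

## 2. Exactness

We separate the knowledge base, which is a graph, from the costs and evidence supplied by a query.

**Definition 2.1.** An *AND/OR graph* is a finite directed acyclic graph $G=(V,E)$ without parallel edges. The nodes without parents form the set $H$ of *hypotheses*. Every other node is labeled AND or OR. The graph is *binary* if every node has at most two parents.

**Notation.** $D_q$ is the set of parents of $q$. We write $q=a\vee b$ or $q=a\wedge b$ to specify a node and its parents.

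Let $P(G)$ be the polytope defined by

$$0\le x_q\le 1\qquad (q\in V),\tag{1}$$

$$x_q\le x_p\qquad (q\text{ an AND-node},\ p\in D_q),\tag{2}$$

$$x_q\le\sum_{p\in D_q}x_p\qquad (q\text{ an OR-node}).\tag{3}$$

Its 0-1 points are called *explanations*, with 1 read as true. Given costs $c$ and evidence $S\subseteq V$, the relaxation of [14] is

$$\min\{cx \mid x\in P(G),\ x_q\ge 1\text{ for all }q\in S\}.\tag{4}$$

An observation $q$ may also be uncertain, so that it can be dismissed at a price $w>0$. A WAODAG expresses this with a new hypothesis $n$ of cost $w$ and a new evidence node $q\vee n$. In both the integer and the linear program, the effect is to add $w(1-x_q)$ to the objective. We therefore represent uncertain observations by negative costs.

**Definition 2.2.** Fix a set $\Pi$ of *priced* nodes, with $H\subseteq\Pi\subseteq V$. A cost vector $c$ is *admissible* if $c(q)\le0$ for all $q\notin\Pi$. The graph is *$\Pi$-exact* if (4) has an integral optimal solution for every admissible $c$ and every $S$.

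The main cases are $\Pi=V$, as in the definitions of [14], and $\Pi=H$, as in its examples.

**Notation.** For $q\notin H$, let $m_q(x)=\min_{p\in D_q}x_p$ if $q$ is an AND-node, and $m_q(x)=\min\{1,\sum_{p\in D_q}x_p\}$ if it is an OR-node. A point $x\in P(G)$ is *saturated* if $x_q=m_q(x)$ for all $q\notin\Pi$. The smallest face of $P(G)$ containing $x$ is $F(x)$.

The *upper constraints* of $q$ are $x_q\le1$ and the constraints (2) and (3) with $x_q$ on the left. We have $x_q=m_q(x)$ exactly when one of them is tight. Hence, if $x$ is saturated, so is every point of $F(x)$.

**Lemma 2.3.** *The following are equivalent:*

(i) *$G$ is $\Pi$-exact.*

(ii) *The minimum of $cx$ over $P(G)$ is an integer for every admissible integral $c$.*

(iii) *Every saturated vertex of $P(G)$ is integral.*

**Proof.** Clearly (i) implies (ii).

For (ii) $\Rightarrow$ (iii), we adapt the argument of Edmonds and Giles [15, Section 22.1]. Let $v$ be a saturated vertex, and take an objective that $v$ alone minimizes. Visit the nodes $q\notin\Pi$ in reverse topological order. Each time, add to the objective a large multiple of the slack of an upper constraint of $q$ that is tight at $v$. This makes $c(q)$ negative, changes other costs only at parents of $q$, and keeps $v$ the unique minimizer.

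Thus the objectives that are negative outside $\Pi$ and minimized only by $v$ form a nonempty open cone. This cone contains an integral $c$ together with every vector obtained by adding 1 to one coordinate of $c$. So $cv$ and $cv+v_q$ are integers for every $q$, and $v$ is integral.

For (iii) $\Rightarrow$ (i), take an optimal solution $x$ of (4). In topological order, raise $x_q$ to $m_q(x)$ for each $q\notin\Pi$. This preserves feasibility and does not increase the cost. Every vertex of $F(x)$ is now feasible, optimal and saturated, and hence integral. $\square$

The last paragraph also shows how to find a best explanation in polynomial time, for any rational admissible costs on a $\Pi$-exact graph.

We now turn to cycles. The first three notions below come from [14].

**Definition 2.4.** Let $\tau$ be an undirected simple cycle in $G$. An OR-node on $\tau$ is *completed* if both of its edges on $\tau$ come from its parents. The cycle is an *odd-cycle* if it has an odd number of completed nodes. A graph without odd-cycles is *parity-balanced*.

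A node $p$ is a *side parent* of $\tau$ if there is an edge $(p,q)$ outside $\tau$ such that $q$ is an OR-node entered by an edge of $\tau$.

**Definition 2.5.** The cycle $\tau$ is *$\Pi$-live* if some saturated $y\in P(G)\cap\{0,\frac12,1\}^V$ has value 1 on the completed nodes, $\frac12$ on the other nodes of $\tau$, and 0 on the side parents. We call $y$ a *witness*.

When all nodes are priced, this is a purely logical condition.

**Lemma 2.6.** *A cycle is $V$-live iff some explanation makes all its nodes true and all its side parents false.*

**Proof.** The support of a witness is such an explanation. Conversely, given such an explanation $e$, take $e/2$ and raise the completed nodes to 1. This is feasible because each completed node has two parents of value $\frac12$. $\square$

The condition can be tested in linear time. Force the side parents to be false, make the other hypotheses true, and evaluate the remaining nodes in topological order.

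For example, the odd-cycle in Fig. 2 of [14] has no side parents, so it is live. In contrast, let $G^*$ have hypotheses $a,b,d,h,n,n'$ and nodes

$$u=b\wedge h,\quad q=a\vee b,\quad r=a\vee u,\quad v=u\vee d,\quad g=q\wedge v,$$

$$t=r\vee n,\qquad t'=g\vee n'.$$

Its three cycles are formed from the paths $q,b,u$ and $q,a,r,u$ and $q,g,v,u$. Only the last two together form an odd-cycle. That cycle contains $u$ and has $b$ as a side parent. Since $u$ cannot be true without $b$, it is not live.

For a half-integral $y\in P(G)$, define a multigraph $T(y)$ on the nodes of value $\frac12$ as follows:

- An edge $(p,q)$ with $y_p=y_q=\frac12$ gives an *even link* if $q$ is an AND-node, or if all other parents of $q$ have value 0.
- An OR-node of value 1 with exactly two nonzero parents, both of value $\frac12$, gives an *odd link* between those parents.

A vector is *consistent* if it vanishes outside $T(y)$, has equal values across even links, and has opposite values across odd links.

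**Lemma 2.7.** (a) *The direction space of $F(y)$ is the space of consistent vectors.*

(b) *$G$ has a $\Pi$-live odd-cycle iff, for some saturated half-integral $y$, the multigraph $T(y)$ has a cycle with an odd number of odd links.*

**Proof.** (a) The directions are the vectors that preserve all constraints tight at $y$. The tight bounds say that a direction vanishes outside $T(y)$. A tight constraint (2) or (3) involving a node of $T(y)$ reads either $\frac12=\frac12$ or $1=\frac12+\frac12$, with any remaining terms zero. These are exactly the even and odd links.

(b) Given a live odd-cycle with witness $y$, replace each completed node and its two edges by an odd link. All other edges of the cycle are even links.

Conversely, given a cycle in $T(y)$, replace each odd link by the path through its OR-node. These OR-nodes are distinct and lie outside $T(y)$, so the result is a simple cycle of $G$. No other node is completed, because an OR-node of value $\frac12$ has at most one even link to a parent. The point $y$ is a witness. $\square$

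The next lemma is where acyclicity and small fan-in enter. It says that adding one node imposes at most one new equation on the earlier variables.

**Lemma 2.8.** *Let $t\notin H$ have no children, and suppose that $t$ is an OR-node or has at most two parents. Let $x\in P(G)$ have restriction $x'\in P(G-t)$. Then $\dim F(x')\le\dim F(x)+1$. Equality requires one of the following:*

(a) *$t=a\wedge b$, and $x_a-x_b$ is zero at $x'$ but not constant on $F(x')$.*

(b) *$t$ is an OR-node, and $\sum_{p\in D_t}x_p$ equals 1 at $x'$ but is not constant on $F(x')$.*

**Proof.** We try to extend a direction $\delta$ of $F(x')$ to one of $F(x)$ by choosing $\delta_t$.

Suppose that $x_t=0$, or that $t$ is an AND-node with $x_t=1$. Every parent in a tight constraint of $t$ is then at a bound, so $\delta_t=0$ works. The same choice works for an OR-node with $x_t=1$ whose constraint (3) is slack. If $0<x_t<1$ and at most one constraint of $t$ is tight, we choose $\delta_t$ to preserve it.

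Two cases remain. If $t=a\wedge b$ and $0<x_t=x_a=x_b<1$, then $\delta$ extends iff $\delta_a=\delta_b$. If $t$ is an OR-node and $x_t=\sum_{p\in D_t}x_p=1$, then $\delta$ extends iff $\sum_{p\in D_t}\delta_p=0$. Each is a single linear condition, and the lemma follows. $\square$

**Definition 2.9.** $G$ is *narrow* if every node with more than two parents is an OR-node whose parents are all hypotheses. In particular, binary graphs are narrow.

**Theorem 2.10.** *A narrow graph is $\Pi$-exact iff it has no $\Pi$-live odd-cycle.*

**Proof.** ($\Rightarrow$) Suppose there is a live odd-cycle, and take $y$ and a cycle of $T(y)$ from Lemma 2.7(b). Every consistent vector vanishes on that cycle. So every vertex of $F(y)$ has value $\frac12$ there. These vertices are saturated, and $G$ is not exact by Lemma 2.3.

($\Leftarrow$) Suppose $G$ is not exact. Order the nodes topologically with the hypotheses first, and let $G_i$ be induced by the first $i$ nodes. Restrictions of saturated points are saturated. Let $j$ be least such that $P(G_j)$ has a fractional saturated vertex $x$. Since $P(G_i)$ is a cube for $i\le|H|$, we have $j>|H|$. Let $t$ be the $j$th node, and let $x'$ be the restriction of $x$ to $G_{j-1}$.

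If $x'$ were a vertex, it would be integral. Then $x_t$, which is determined by a tight constraint, would be integral too. So, by Lemma 2.8, $F(x')$ is an edge $[e,e']$ with $x'$ in its interior, and (a) or (b) of that lemma holds. All points of this edge are saturated, so its ends are integral.

In case (a), the function $x_a-x_b$ takes the values 1 and $-1$ at the two ends. Thus $a$ and $b$ change in opposite directions along the edge. Put $i=j-1$.

In case (b), write $s(x)=\sum_{p\in D_t}x_p$. We may name the ends so that $s(e)=0$ and $s(e')\ge2$.

**Claim.** *In case (b), there is an $i$ with $|H|\le i<j$ such that $G_i$ contains $D_t$, and $P(G_i)$ has an edge of saturated points whose ends have $s=0$ and $s=2$.*

If $t$ has two parents, take $i=j-1$. Otherwise $D_t\subseteq H$. Choose the least $i\ge|H|$ for which $P(G_i)$ has an edge of saturated points whose ends have $s=0$ and $s\ge2$. An edge of a cube changes only one coordinate, so $i>|H|$.

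Let $f,f'$ be the restrictions of these ends to $G_{i-1}$, with $s(f)=0$. Let $K$ be the smallest face of $P(G_{i-1})$ containing their midpoint. Its points are saturated, so its vertices are integral, and $f,f'$ are among them. Lemma 2.8 gives $\dim K\le2$, and the choice of $i$ excludes $\dim K=1$.

Thus $K$ is a polygon with 0-1 vertices, and $[f,f']$ is a diagonal. Some projection onto two coordinates is injective on $K$, and it must map $K$ onto the unit square. Hence $K$ has exactly two more vertices $g,g'$, both adjacent to $f$, and $g+g'=f+f'$. The choice of $i$ gives $s(g),s(g')\le1$. Therefore $s(f')=2$, proving the claim.

In case (b), replace $[e,e']$ by the edge from the claim. Exactly two parents $a,b$ of $t$ change along it, in the same direction, and the other parents stay at 0.

In both cases, let $y$ be the midpoint of $[e,e']$ in $P(G_i)$. The vector $\delta=e'-e$ is consistent and is nonzero throughout $T(y)$. Its restriction to any component of $T(y)$ is also consistent. Since $\dim F(y)=1$, the multigraph $T(y)$ is connected. Take a path in it from $a$ to $b$. Comparing $\delta_a$ with $\delta_b$ shows that its number of odd links is odd in case (a) and even in case (b).

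Extend $y$ to $G$ by setting $y_q=m_q(y)$ for the remaining nodes in order. The result is saturated and half-integral. In case (a), $y_t=\frac12$, and two even links through $t$ close the path. In case (b), $y_t=1$, and an odd link closes it. Either way, Lemma 2.7(b) yields a live odd-cycle. $\square$

To recover Berge's theorem [1], represent a 0-1 matrix by one hypothesis per column and one OR-node per nonzero row. A cycle of this graph is $V$-live exactly when it has no chord. So there is no live odd-cycle exactly when the matrix is balanced. In deeper graphs a chordless cycle can also fail to be live, as $G^*$ shows.

We next consider the dual of (4), now for arbitrary fan-in. Write each constraint of (4) as $\sigma(x)\ge0$, and let $z$ be the optimal value. An optimal dual solution is an identity

$$cx=z+\sum_\sigma\lambda_\sigma\,\sigma(x),\qquad\lambda_\sigma\ge0.\tag{5}$$

We call it a *certificate*. It is *integral* if every $\lambda_\sigma$ is an integer.

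**Theorem 2.11.** *An AND/OR graph is $\Pi$-exact iff (4) has an integral certificate for every admissible integral $c$ and every $S$. In particular, $P(G)$ is integral iff the system (1)–(3) is totally dual integral.*

**Proof.** ($\Leftarrow$) Setting $x=0$ in (5) shows that $z$ is an integer. Apply Lemma 2.3.

($\Rightarrow$) First let $S=\emptyset$. We use induction on $|V|$, the empty graph being trivial. Let $t$ have no children, put $w=-c(t)$, and let $c'$ be the restriction of $c$ to $G-t$. Since $P(G)$ projects onto $P(G-t)$, the graph $G-t$ is exact for the remaining priced nodes. By exactness, $z$ is an integer.

If $w\le0$, add $(-w)x_t$ to an integral certificate for $c'$. If $w>0$ and $t\in H$, add $w(1-x_t)$ instead. So assume that $w>0$ and $t\notin H$.

*Case 1: $t$ is an AND-node.* We use a second induction on $w$, following the peeling argument from perfect graph theory [6]. Take any certificate. The coefficient of $x_t$ is negative, so some upper constraint $\sigma$ of $t$ has $\lambda_\sigma>0$.

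For every explanation $e$, we have $\sigma(e)\in\{0,1\}$, and the integer $ce-z$ is at least $\lambda_\sigma\sigma(e)$. Hence $ce-\sigma(e)\ge z$. The linear part of $cx-\sigma(x)$ is admissible, since it has cost $1-w\le0$ at $t$ and raises no other cost. By exactness, and because $\sigma\ge0$, the minimum of $cx-\sigma(x)$ over $P(G)$ is $z$. Take an integral certificate for it by induction on $w$, and add $\sigma$.

*Case 2: $t$ is an OR-node.* Put $s(x)=\sum_{p\in D_t}x_p$. For $x\in P(G-t)$, define

$$f_\lambda(x)=c'x-w+\lambda(1-s(x)).$$

The best value of $x_t$ is $\min\{1,s(x)\}$, so the minimax theorem gives

$$z=\min_x\max_{0\le\lambda\le w}f_\lambda(x)=\max_{0\le\lambda\le w}\min_x f_\lambda(x).$$

Let $\lambda^*$ attain the last maximum, and put $\lambda=\lfloor\lambda^*\rfloor$. Consider an explanation $e$ of $G-t$. If $s(e)\ge1$, then $f_\lambda(e)\ge f_{\lambda^*}(e)\ge z$. If $s(e)=0$, then $f_{\lambda^*}(e)\ge z$ says that $\lambda^*$ is at least the integer $z+w-c'e$. So again $f_\lambda(e)\ge z$.

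The linear part of $f_\lambda$ is admissible and integral. Hence its minimum over $P(G-t)$ is $z$, and it has an integral certificate by induction. We finish with the identity

$$cx=f_\lambda(x)+\lambda(s(x)-x_t)+(w-\lambda)(1-x_t).$$

For general $S$, lower the cost of each evidence node by a large integer $M$. By exactness, the new minimum over $P(G)$ is $z-M|S|$. Add $M\sum_{q\in S}(x_q-1)$ to its integral certificate. $\square$

Exact binary graphs also satisfy a packing theorem. Suppose each hypothesis may be assumed in a prescribed number of $k$ scenarios. Then a single allocation maximizes, for all nodes at once, the number of scenarios in which the node is proved. The proof rebalances two scenarios at a time, as in the classical coloring arguments for balanced hypergraphs.

**Theorem 2.12.** *Let $G$ be binary and $\Pi$-exact. Let $x\in P(G)$ satisfy $x_q=m_q(x)$ for all $q\notin H$, and let $k$ be a positive integer with $kx$ integral. Then $kx$ is a sum of $k$ explanations.*

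**Proof.** The graph is $H$-exact, so we may take $\Pi=H$. We proceed along the graphs $G_j$ used above. The assertion is clear on $H$.

Suppose $e_1,\dots,e_k$ sum to $kx$ on $G_{j-1}$, and let $t$ be the next node. We have $\sum_i m_t(e_i)=kx_t$, unless $t$ has two parents on which some pair $e_i,e_l$ takes the following values:

- $(1,0)$ and $(0,1)$, if $t$ is an AND-node;
- $(0,0)$ and $(1,1)$, if $t$ is an OR-node.

The midpoint $y$ of such a pair is saturated, since it lies in the smallest face containing the restriction of $x$. Extend $y$ to $G$ by $y_q=m_q(y)$. By Theorem 2.10 and Lemma 2.7(b), every cycle of $T(y)$ has an even number of odd links. So there is a consistent $\delta$ with values $\pm1$ throughout $T(y)$.

The 0-1 vectors $y\pm\delta/2$ satisfy all constraints tight at $y$. A slack constraint (2) has $y_q=0$ or $y_p=1$. A slack constraint (3) has $y_q=1$ and two parents summing to at least $\frac32$, so one parent has value 1. Thus both vectors are explanations.

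Replace $e_i,e_l$ by the restrictions of these vectors to $G_{j-1}$. This preserves their sum and increases $\sum_i m_t(e_i)$. Eventually no such pair remains, and we extend each $e_i$ by the value $m_t(e_i)$. $\square$

One might suspect that every exact graph is a totally unimodular one written in an unfortunate way. This is not so. Call two graphs with evidence *equivalent* if they have the same hypotheses, and the same sets of hypotheses prove their evidence.

**Theorem 2.13.** *The binary graph $G^*$ is $V$-exact. With evidence $\{t,t'\}$, it is not equivalent to any AND/OR graph with a totally unimodular constraint matrix, whatever its size or fan-in.*

**Proof.** We saw that $G^*$ has no live odd-cycle, so Theorem 2.10 applies.

Let $Q$ be the convex hull of the incidence vectors of the sets of hypotheses proving $t$ and $t'$. On $Q$,

$$x_a+x_h+x_n\ge1,\qquad x_h+x_d+x_{n'}\ge1,\qquad x_a+x_b+x_{n'}\ge1.$$

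Summing these shows that $x_a+x_h+x_{n'}\ge\frac32$ on the slice of $2Q$ where $x_b=x_d=x_n=1$. The sets $\{a,d\}$, $\{b,h\}$, $\{n,n'\}$ and $\{b,d,n\}$ all prove the evidence. Half the sum of their incidence vectors lies in the slice and attains $\frac32$.

If an equivalent graph had a totally unimodular matrix, its feasible region in (4) would project onto $Q$. Doubling the right-hand sides and fixing $x_b=x_d=x_n=1$ would leave an integral polytope [15, Theorem 19.1]. The minimum of $x_a+x_h+x_{n'}$ over it would be an integer, a contradiction. $\square$

In particular, no equivalent binary graph is parity-balanced, since that would imply total unimodularity [14].¹ Nor does any equivalent binary graph have a balanced matrix. With at most three nonzeros per row, balancedness implies total unimodularity by Camion's criterion [15, Theorem 19.3].

We now consider recognition. For narrow graphs with $\Pi=V$, Lemma 2.6 gives a test whose time is polynomial in the size of the graph and its number of cycles. This is comparable to the direct test for parity-balance in [14]. For $\Pi=H$, we encode the problem of finding a path that avoids forbidden pairs [8].

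**Theorem 2.14.** *Deciding whether a binary graph is $H$-exact is coNP-complete, even when deleting one childless node makes the graph parity-balanced.*

**Proof.** A live odd-cycle and its witness certify that a graph is not exact. For hardness, take a formula with clauses $C_1,\dots,C_N$ of three literals each. A *conflict* is a pair of occurrences of complementary literals. Number the conflicts $1,\dots,K$.

Each use of the notation $p^+$ creates a new OR-node whose parents are $p$ and a new hypothesis, called its *switch*. Starting from hypotheses $u_0$ and $a$, build the following nodes:

1. For $k=1,\dots,K$, create $o_{k,\ell}=u_{k-1}^+$ for each of the two occurrences $\ell$ in conflict $k$. Let $u_k$ be the AND of these two nodes.
2. Put $v_0=a\vee u_K$.
3. For $j=1,\dots,N$, build a *branch* for each occurrence $\ell$ in $C_j$. Start with $p=v_{j-1}$. For each conflict $k$ containing $\ell$, replace $p$ by a new node $p\wedge o_{k,\ell}$. End with $b_\ell=p^+$. Combine the three nodes $b_\ell$ into their conjunction $v_j$, using two AND-nodes.
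4. Put $t=a\vee v_N$.

A switch has only one neighbor, so only $v_0$ and $t$ can be completed. A cycle completing $v_0$ passes through $a$, and so completes $t$ as well. Hence the odd-cycles are exactly the cycles through $t,a,v_0$ that avoid the edge $(u_K,v_0)$. In particular, $G-t$ is parity-balanced. By Theorem 2.10, it remains to prove the following.

**Claim.** *There is an $H$-live odd-cycle iff the formula is satisfiable.*

Let $\tau$ be a live odd-cycle with witness $y$. Its side parent $u_K$ has value 0. By saturation and downward induction on $k$, every $u_k$ has value 0, and each conflict $k$ has a node $o_{k,\ell}$ of value 0.

Thus $\tau$ avoids every $u_k$. It also avoids every $o_{k,\ell}$, which has only one neighbor besides $u_{k-1}$, $u_k$ and its switch. So $\tau$ runs from $v_0$ to $v_N$ along one whole branch for each clause. The AND-nodes on these branches have value $\frac12$, so their parents $o_{k,\ell}$ are nonzero. No two of the chosen occurrences can therefore conflict, and the formula is satisfiable.

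Conversely, choose a true occurrence in each clause under a satisfying assignment. Set $y_a=\frac12$ and $y_{u_0}=0$. In each conflict $k$, pick an unchosen occurrence $\ell$ and set the switch of $o_{k,\ell}$ to 0. Also set the switch of $b_\ell$ to 0 for each chosen $\ell$. Set all other switches to 1, and put $y_q=m_q(y)$ elsewhere.

Every $u_k$ then has value 0. The nodes $v_j$ and the chosen branches have value $\frac12$, and $t$ has value 1. This is a witness for the odd-cycle along the chosen branches. $\square$

Finally, we show that the assumptions behind Theorem 2.10 matter.

**Proposition 2.15.** (a) *Theorem 2.10 fails for $\Pi=V$ if narrowness is weakened to allow one further node with three parents, of either type.*

(b) *Consider only queries with zero costs outside $H$. There is a binary graph on which (4) fails to have an integral optimum for one such query, although in no such query is a half-integral feasible point cheaper than the best explanation of the evidence.*

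**Proof.** (a) Take either $u=a\wedge b$ with $t=a\vee b\vee u$, or $u=a\wedge b\wedge d$ with $t=a\vee b\vee d$. Every odd-cycle contains $u$ and has either $u$ or a parent of $u$ as a side parent. So none is live. Yet the point with $x_t=1$ and all other values $\frac13$ is a vertex.

(b) Arrange hypotheses $a_0,b_0,\dots,a_3,b_3$ in a circle. With indices modulo 4, put

$$o_i=a_i\vee b_i,\qquad u_i=b_{i-1}\wedge a_{i+1},\qquad t_i=o_i\vee u_i.$$

Give the hypotheses unit costs, and let all $t_i$ be evidence. An explanation of the evidence must meet each of the eight triples of consecutive hypotheses, so it costs at least 3. Giving every hypothesis the value $\frac13$ costs only $\frac83$.

Now let $y\in P(G)$ be half-integral, and raise its values outside $H$ to $m_q(y)$. It suffices to find two explanations that are true wherever $y$ is 1 and whose average agrees with $y$ on $H$. We must assign each hypothesis of value $\frac12$ to one of them. Call $i$ *critical* if $y_{o_i}=y_{u_i}=\frac12$. It is enough to meet two requirements:

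- Separate $a_i$ from $b_i$ when both have value $\frac12$.
- For critical $i$, separate the nonzero member of $\{a_i,b_i\}$ from each of $b_{i-1},a_{i+1}$ that has value $\frac12$.

Each requirement joins hypotheses that are consecutive among the nonzero ones. A cycle of requirements must therefore go around the whole circle. Passing from pair $i$ to pair $i+1$ needs one of these indices to be critical, so two opposite indices are critical. Those two pairs have one nonzero member each, and the other two pairs have two. The cycle has length six. Thus the requirements form a bipartite graph and can all be met. $\square$

¹ The converse, also stated in [14, Theorem 2.9], is not used here and does not hold. The graph $q=a\vee b$, $r=a\vee b$, $g=q\wedge b$ has a totally unimodular matrix and the odd-cycle $g,q,a,r,b$.

## 3. Conclusion

When queries may contain uncertain observations, linear programming solves every query on a binary AND/OR graph exactly when the graph has no live odd-cycle. For any fan-in, exactness brings integral dual solutions with it. These results carry the integrality and duality theorems for balanced matrices to knowledge bases that need not have any equivalent totally unimodular graph.

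Three questions remain open. We do not know whether $V$-exactness of binary graphs can be recognized in polynomial time. We have no list of obstructions for unrestricted fan-in. Nor do we have one when all evidence is certain, where Proposition 2.15 shows that half-integral witnesses are not enough.
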